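# Testing treatment-effect homogeneity when individual effects have lighter tails than outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax separation exponent for testing whether a conditional mean treatment effect is constant, when outcomes have a bounded conditional moment of order $p\in(1,2)$ and the individual effect $Y(1)-Y(0)$ has one of order $k\in[p,\infty]$. The covariate is uniform on the unit interval and overlap is fixed. The propensity, baseline mean and effect have known Hölder exponents at most one, that of the effect being at least $1/4$. The upper and lower bounds match up to constants, except on part of one hypersurface, where they differ by a power of $\log n$.

The case $k=p$ is the known finite-moment problem. For $k>p$ the rate strictly improves in the interior of the known effect-smoothness phase, and it does not improve at all in the known rough-confounding phase. Two new confounding regimes appear, with exponents free of the baseline smoothness. They persist when the baseline mean is known exactly. Consequently, for a sufficiently rough propensity, supplying the baseline regression is polynomially less useful than supplying the propensity, although the two give the same rate when $k=p$. The lower bounds pass the effect through a ladder of up to order $\log n$ tail layers, each concealed by the propensity at a different resolution.

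## 1 Introduction

This paper asks whose tails make heterogeneity hard to detect: those of the outcome, or those of the individual treatment effect.

The question arises from [FM], which finds the minimax rate for testing constancy of a conditional mean effect under armwise moment bounds. That paper interprets its model through conditionally independent potential outcomes, and in its least favourable laws treatment changes rare outcomes by amounts that diverge with the sample size. In many applications a large outcome would have been large under either treatment. A customer's spending may have infinite variance while a small discount changes it by a bounded amount.

We keep the model of [FM], with moment order $1<p<2$ and Hölder exponents $\alpha,\beta\in(0,1]$ and $\gamma\in[1/4,1]$ for the propensity, baseline mean and effect. We add a conditional moment bound of order $k\in[p,\infty]$ on $Y(1)-Y(0)$, where $k=\infty$ means bounded individual effects. Put
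$$
q=\frac{p-1}{p},\qquad t=\frac{2-p}{p-1},\qquad S=\alpha+\beta,\qquad D=2+\frac1{2\gamma},\qquad \rho=\frac{q}{1-1/k}\in[q,1].
$$
The exponent found in [FM] is $\min\{E_0,E_4\}$, where
$$
E_0=\frac1{D+t},\qquad E_4=\frac{2}{D+(1+\beta t)/S}.
$$
Define an oracle exponent and a tail-confounding exponent by
$$
E_{\rm or}=\frac1{D+\rho t},\qquad
E_{\rm tc}=\begin{cases}\dfrac{1+\alpha t}{D+t},&\alpha t\le1,\\[3mm]
\dfrac{2}{D+\rho t+(1-\rho)/\alpha},&\alpha t\ge1.\end{cases}
\tag{1}
$$
Theorem 1 shows that the separation exponent is $\min\{E_{\rm or},E_{\rm tc},E_4\}$ when $\alpha t\le 1$ and $\min\{E_{\rm or},E_{\rm tc}\}$ when $\alpha t\ge1$. The radius is determined up to constants, apart from a logarithmic gap on part of $\{\alpha t=1\}$. There are three main consequences.

- For $k>p$, the exponent of [FM] improves exactly when $E_4>E_0$. When $E_4\le E_0$, even bounded individual effects give no improvement.
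- With bounded individual effects and fixed smoothness, the exponent stays bounded away from zero as $p\downarrow1$. The exponent of [FM] tends to zero.
- Supplying the true propensity gives exponent $E_{\rm or}$. Supplying the true baseline mean gives only $\min\{E_{\rm or},E_{\rm tc}\}$, which is strictly smaller exactly when $\alpha<(1-\rho)E_{\rm or}$.

The attaining test is a retuned version of the corrected score in [FM]. The main work is in the converse. A light-tailed effect cannot be placed in the far tail, where it would be hardest to see. We place it in the near tail and conceal it there by confounding. The next tail layer cancels the resulting roughness in the baseline mean, and a coarser component of the propensity conceals that layer in turn. Repeating this step moves the detectable trace of the effect into the far tail, while the effect itself stays in the first layer.

Sections 2 and 3 give related work and the model. Section 4 states the rates, Section 5 the test, and Section 6 the supplied-function comparisons. Section 7 discusses scope. The appendices treat calibration and lower bounds, and then prove the main results.

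## 2 Related work

The closest result is Theorem 4 of [FM], which gives the radius $n^{-\min\{E_0,E_4\}}$ for $k=p$. Its upper bound remains valid for $k>p$, but its finite-moment witnesses are not built to satisfy our restriction. We take several devices from that paper: the profiled cross-block statistic, resolution-dependent clipping, the sine–cosine frame, and the comparison of mixtures through the even and odd parts of component likelihoods. We prove the versions needed here. The tail ladder, its cancellation identity and the exponent $E_{\rm tc}$ are, to our knowledge, new.

Restricting the effect rather than the outcome is an established response to thick tails. Athey et al. [2023] obtain efficient estimators in randomized experiments under parametric models for quantile treatment effects. Caughey et al. [2023] study randomization tests of bounds on individual effects, and Cheng et al. [2026] compare pooled and separate winsorization in difference-in-differences. The preprint [SI] derives minimax rates with two moment indices for heavy-tailed model selection under shared and independent inputs. Its independent-input experiment is close in spirit to our supplied-propensity benchmark, and we claim no novelty for the unconfounded clipping trade-off behind $E_{\rm or}$. Our subject is its interaction with an unknown propensity.

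Tests of conditional mean homogeneity go back to Crump et al. [2008]. Quadratic statistics and random-sign alternatives are classical in minimax testing; see Ingster and Sapatinas [2009]. Second-order corrections and correlated nuisance perturbations underlie the rates of Robins et al. [2009] for functionals, Kennedy et al. [2024] for pointwise conditional effects, and Liu and Neykov [2026] for global losses. In those rates, enough outcome-regression smoothness compensates for a rough propensity. In the regimes governed by $E_{\rm tc}$, it does not.

## 3 Setup and assumptions

Constants in $\lesssim$ and $\asymp$ depend only on $(p,k,\alpha,\beta,\gamma)$, and rate statements concern all sufficiently large $n$. We write $\lceil x\rceil_2$ for the least power of two that is at least $x$. The ball $\mathcal H^s$ contains the functions on $[0,1]$ whose supremum norm and $s$-Hölder constant are at most $20$.

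### 3.1 Records and primitive restrictions

We observe $n$ independent copies of $(X,A,Y)\in[0,1]\times\{0,1\}\times\mathbb R$ with law $P$. Let $e(x)=P(A=1\mid X=x)$, let $m_a(x)=\mathbb E[Y\mid X=x,A=a]$, and let $\tau=m_1-m_0$. The exponents are known and satisfy
$$
1<p<2,\qquad p\le k\le\infty,\qquad 0<\alpha,\beta\le1,\qquad 1/4\le\gamma\le1 .
$$

**Assumption 1** (Finite-moment model of [FM]). The covariate is uniform on $[0,1]$, and
$$
\tfrac14\le e\le\tfrac34,\qquad e\in\mathcal H^\alpha,\quad m_0\in\mathcal H^\beta,\quad \tau\in\mathcal H^\gamma,\qquad \|m_0\|_\infty,\|\tau\|_\infty\le\tfrac12 .
$$
Moreover $\mathbb E[|Y|^p\mid X,A]\le10$ almost surely.

**Assumption 2** (Individual-effect moment). There are potential outcomes $(Y(0),Y(1))$, independent of $A$ given $X$ and with $Y=Y(A)$, such that the conditional $L^k$ norm of $Y(1)-Y(0)$ given $X$ is at most $20$ almost surely.

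Let $\mathcal M_k$ be the set of laws satisfying both assumptions. Assumption 2 restricts the observed law: the two conditional arm distributions must be within $k$-Wasserstein distance $20$. It is automatic for $k=p$, because $2\cdot10^{1/p}\le20$. Thus $\mathcal M_p$ is exactly the model of [FM].

### 3.2 The testing experiments

The null consists of the laws in $\mathcal M_k$ with constant $\tau$. Heterogeneity is measured by $d(P)=\inf_c\|\tau-c\|_2$.

**Definition 1** (Critical radii). A test receives the records alone in experiment $\mathrm u$, the records and the function $m_0$ in experiment $\mathrm m$, and the records and the function $e$ in experiment $\mathrm e$. For $\star\in\{\mathrm u,\mathrm m,\mathrm e\}$, the radius $r_n^\star$ is the infimum of those $r>0$ for which some randomized test has size at most $1/10$ on the null and type-II error at most $1/10$ at every $P\in\mathcal M_k$ with $d(P)\ge r$.

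## 4 Separation rates and the value of light individual effects

**Definition 2** (Separation exponents). With the notation of (1), set
$$
E^{\rm e}=E_{\rm or},\qquad E^{\rm m}=\min\{E_{\rm or},E_{\rm tc}\},\qquad
E^{\rm u}=\begin{cases}\min\{E_{\rm or},E_{\rm tc},E_4\},&\alpha t\le1,\\ \min\{E_{\rm or},E_{\rm tc}\},&\alpha t\ge1.\end{cases}
$$
At $\alpha t=1$ the branches agree, since then $E_{\rm tc}=E_4=2E_0$. The parameters are called *critical* if $\alpha t=1$ and $2E_0\le E_{\rm or}$.

**Theorem 1** (Separation rate from the records). Consider the class $\mathcal M_k$ with exponents as in Section 3.1. If the parameters are not critical, then
$$r_n^{\rm u}\asymp n^{-E^{\rm u}}.$$
If they are critical, then
$$
n^{-E^{\rm u}}(\log n)^{-(1+t)}\lesssim r_n^{\rm u}\lesssim n^{-E^{\rm u}}(\log n)^{1+t/2}.
$$
The lower bounds remain valid if the null is reduced to the laws that admit $Y(1)=Y(0)$.

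To interpret the exponents, consider a score that clips outcomes at $T$ and corrects for the propensity at resolution $R$. Its bias has three terms:
$$
T^{(1-p)/\rho}+R^{-S}+R^{-\alpha}T^{1-p}.
$$
The first is the effect of clipping on the contrast, which Assumption 2 reduces. The second is the usual nuisance product. The third arises because clipping still moves each arm mean by as much as $T^{1-p}$, and this displacement need not be smooth in $x$. When $k=p$ the first term dominates the third. When $k>p$ the third can dominate, and it produces $E_{\rm tc}$.

**Corollary 1** (When the restriction helps).

1. If $k=p$ or $E_4\le E_0$, then $r_n^{\rm u}\asymp n^{-\min\{E_0,E_4\}}$.
2. If $k>p$ and $E_4>E_0$, then $E^{\rm u}>\min\{E_0,E_4\}$.
3. If $k=\infty$ and $(\alpha,\beta,\gamma)$ is fixed, then as $p\downarrow1$,
$$
E^{\rm u}\longrightarrow\min\Big\{\frac1{D+1},\ \frac2{D+1+1/\alpha}\Big\}>0,\qquad\text{whereas } E_0\to0 .
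$$

The table shows one example from each of the four regimes, with $\gamma=1$ and $k=\infty$.

| $p$ | $\alpha$ | $\beta$ | Regime | [FM] | $E^{\rm u}$ | $E^{\rm m}$ | $E^{\rm e}$ |
|---|---|---|---|---|---|---|---|
| 3/2 | 1/2 | 1/2 | oracle | 2/7 | 6/17 | 6/17 | 6/17 |
| 3/2 | 1/10 | 1 | tail confounding, $\alpha t<1$ | 2/7 | 11/35 | 11/35 | 6/17 |
| 11/10 | 1/5 | any | tail confounding, $\alpha t>1$ | 2/23 | 44/173 | 44/173 | 22/73 |
| 3/2 | 1/20 | 1/20 | rough confounding | 2/13 | 2/13 | 3/10 | 6/17 |

## 5 A calibrated test from the records

For a power of two $R$, divide $[0,1]$ into $R$ equal cells. Let $F_R(x)\in\mathbb R^R$ be the vector of cell indicators multiplied by $\sqrt R$. The symbol $\Pi_R$ denotes both the kernel $\langle F_R(x),F_R(x')\rangle$ and the associated cell-averaging operator. Clipping is denoted by $\ell_T(y)=\max\{-T,\min\{y,T\}\}$.

Fix an experiment $\star$ and put $E=E^\star$. The following scales are used throughout:
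$$
r=n^{-E},\qquad M=\lceil r^{-1/\gamma}\rceil_2,\qquad K_*=r^{-(1-\rho)/\alpha},\qquad N=\max\{n,K\},\qquad N_*=\max\{n,K_*\}.
\tag{2}
$$
Here $K=r^{-1/S}$ in experiment $\mathrm u$, and $K=1$ otherwise. Put $\bar r=r(\log n)^{1+t/2}$ if the parameters are critical and $\star\ne\mathrm e$. Otherwise put $\bar r=r$.

**Algorithm 1** (Clipped and corrected score test).

1. Set $R_0=\lceil\min\{N,N_*\}\rceil_2$ if $\alpha t<1$, and $R_0=\lceil N_*\rceil_2$ otherwise. Put $R_j=2^jR_0$, and let $L\ge0$ be the least integer with $R_L\ge N$.

2. Put $\eta_0=|1-\alpha t|/(2t)$. For $1\le j\le L$, let $\pi_j$ equal $2^{-\eta_0(L-j)}$ if $\alpha t<1$, $2^{-\eta_0j}$ if $\alpha t>1$, and $1/L$ if $\alpha t=1$. Define the cutoffs by
$$
T_0^{1-p}=\min\{r^\rho,\ rR_0^\alpha\},\qquad T_j^{1-p}=\pi_j\,rR_j^\alpha\quad(1\le j\le L).
$$

3. Take four disjoint blocks $I_1,I_1',I_2,I_2'$ of size $s=\lfloor n/4\rfloor$. For $b\in\{1,2\}$, set
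$$
\hat e_{b,j}(x)=\frac1s\sum_{i\in I_b'}\Pi_{R_j}(x,X_i)A_i .
$$
For $i\in I_b$, put $\Delta_{i,0}=A_i-\hat e_{b,0}(X_i)$ and $\Delta_{i,j}=\hat e_{b,j-1}(X_i)-\hat e_{b,j}(X_i)$ for $j\ge1$.

4. Form the scores and their inner product,
$$
Z_b(c)=\frac1s\sum_{i\in I_b}F_M(X_i)\sum_{j=0}^L\Delta_{i,j}\{\ell_{T_j}(Y_i)-cA_i\},\qquad W(c)=\langle Z_1(c),Z_2(c)\rangle .
$$
Reject if $\min_{|c|\le1/2}W(c)>C_{\rm cut}\,\bar r^2$.

In experiment $\mathrm m$, first replace $Y_i$ by $Y_i-m_0(X_i)$. In experiment $\mathrm e$, take $R_0=\lceil n\rceil_2$, $L=0$ and $T_0^{1-p}=r^\rho$, and replace $\hat e_{b,0}$ by $e$.

**Proposition 1** (Size and power). There are constants $C_{\rm cut}$ and $C$ such that, in each experiment and for all sufficiently large $n$, Algorithm 1 has size at most $1/10$ on the null. Its type-II error is at most $1/10$ at every $P\in\mathcal M_k$ with $d(P)\ge C\bar r$.

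## 6 Supplied baselines and supplied propensities

**Theorem 2** (Supplied-function rates). Consider the class $\mathcal M_k$ with exponents as in Section 3.1. Then $r_n^{\rm e}\asymp n^{-E_{\rm or}}$. If the parameters are not critical, then $r_n^{\rm m}\asymp n^{-E^{\rm m}}$. If they are critical, $r_n^{\rm m}$ satisfies the logarithmic bounds of Theorem 1 with $E^{\rm m}$ in place of $E^{\rm u}$. The lower bounds for $r_n^{\rm m}$ hold already on the submodel with $m_0\equiv0$.

**Corollary 2** (Preservation boundaries). Put $\alpha_*=(1-\rho)E_{\rm or}$.

1. $E^{\rm m}=E^{\rm e}$ if and only if $\alpha\ge\alpha_*$. For $\alpha<\alpha_*$, the ratio $r_n^{\rm m}/r_n^{\rm e}$ diverges polynomially.
2. $E^{\rm u}=E^{\rm e}$ if and only if $\alpha\ge\alpha_*$ and, in addition, either $\alpha t\ge1$ or $E_4\ge E_{\rm or}$.

In the model of [FM] we have $\alpha_*=0$, so either nuisance function is enough to attain the oracle rate. For every $k>p$ we have $\alpha_*>0$, and this symmetry fails for sufficiently rough propensities.

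## 7 Discussion and extensions

The two ways of removing confounding respond differently to clipping. A known propensity removes confounding from every transformation of the outcome. A known baseline mean removes it only from the untransformed outcome, whose variance may be infinite. Light individual effects permit much more aggressive clipping, and the baseline mean does not determine the mean of the clipped control outcome. Theorem 2 shows that no procedure avoids the resulting loss.

### 7.1 Limitations and future work

The results assume a scalar uniform covariate and known exponents, and they do not address adaptation. The constants are not optimized. At critical parameters we have not determined the correct power of $\log n$. There all rungs of the ladder carry the same order of information, so a logarithmic factor may be unavoidable.

# Appendices

## A Exponent balance and clipping

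Define $\Phi(R)=R\,(rR^\alpha)^{-t}=r^{-t}R^{1-\alpha t}$. In experiments $\mathrm u$ and $\mathrm m$, put
$$
\Psi=\Phi(N)\ \text{ if }\alpha t<1,\qquad \Psi=\Phi(K_*)=K_*r^{-\rho t}\ \text{ if }\alpha t\ge1 .
$$
In experiment $\mathrm e$, put $\Psi=0$.

**Lemma 1** (Balance). We have $r^{-1/\gamma}\le n$ and
$$
\max\{nr^{-\rho t},\Psi\}=n^2r^D. \tag{3}
$$
Suppose that $\Psi=n^2r^D$. If $\alpha t\ge1$, then $K_*\ge n$. If $\alpha t<1$, then $rN^\alpha\le r^{\min\{\rho,\beta/S\}}$.

*Proof.* Since $\gamma\ge1/4$, we have $E\le1/D\le\gamma$, which gives the first claim.

Dividing $nr^{-\rho t}$, $\Phi(n)$, $\Phi(r^{-1/S})$ and $\Phi(K_*)$ by $n^2r^D$ gives $n$ to the respective powers
$$
\frac E{E_{\rm or}}-1,\qquad \frac E{E_0}-(1+\alpha t),\qquad \frac{2E}{E_4}-2,\qquad E\Big(D+\rho t+\frac{1-\rho}\alpha\Big)-2 .
$$
For $\alpha t<1$, $\Phi$ is increasing, so $\Phi(N)=\max\{\Phi(n),\Phi(K)\}$. In each case Definition 2 chooses $E$ so that the largest relevant power is zero. This proves (3).

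Now suppose $\Psi=n^2r^D$, so that $\Psi\ge nr^{-\rho t}$. For $\alpha t\ge1$ this says $K_*\ge n$. For $\alpha t<1$ and $N=n$ it says $rn^\alpha\le r^\rho$. If instead $N=K>n$, then $rN^\alpha=r^{\beta/S}$. ∎

**Lemma 2** (Clipping). Let $P\in\mathcal M_k$ and $T\ge1$. Put $m_{a,T}=\mathbb E[\ell_T(Y(a))\mid X=\cdot\,]$ and $\tau_T=m_{1,T}-m_{0,T}$. Almost everywhere,
$$
|m_{a,T}-m_a|\lesssim T^{1-p},\qquad \mathbb E[\ell_T(Y(a))^2\mid X]\lesssim T^{2-p},\qquad |\tau_T-\tau|\lesssim T^{(1-p)/\rho}.
$$
The same holds after subtracting $m_0(X)$ from both potential outcomes.

*Proof.* The first two bounds follow from $|y-\ell_T(y)|\le|y|^pT^{1-p}$ and $\ell_T(y)^2\le|y|^pT^{2-p}$.

The map $y\mapsto y-\ell_T(y)$ is 1-Lipschitz and vanishes on $[-T,T]$. The inequalities of Hölder and Markov therefore give
$$
|\tau_T-\tau|\le\mathbb E\big[|Y(1)-Y(0)|\,\mathbf 1\{\max_a|Y(a)|>T\}\mid X\big]\lesssim T^{-p(1-1/k)},
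$$
and $p(1-1/k)=(p-1)/\rho$. Subtracting $m_0(X)$ preserves the individual effect and leaves the conditional $p$-th moments below $21$. ∎

## B Bias, covariance, and profiling

In Algorithm 1 we have $R_0\ge n$. Lemma 1 then gives $M\le R_0$, so the partitions are nested. Also $\sum_j\pi_j\lesssim1$ and $L\lesssim\log n$. If $L\ge1$, then $N=K$ and $R_L<2K$, so $rR_j^\alpha\le2r^{\beta/S}$. Hence all cutoffs are at least one for large $n$.

We use the bounds $\|\int F_Mf\|\le\|f\|_2$ and $\|f-\Pi_Rf\|_\infty\le20R^{-s'}$ for $f\in\mathcal H^{s'}$. In experiment $\mathrm m$, the symbol $Y$ refers to the centred outcome, whose baseline mean is zero.

**Lemma 3** (Score mean). Put $\vartheta(c)=\mathbb EZ_b(c)$. Uniformly over $P\in\mathcal M_k$ and $|c|\le1/2$,
$$
\|\vartheta(c)\|\ge d(P)/16-O(r).
$$
If $\tau\equiv c_0$, then $\|\vartheta(c_0)\|\lesssim r$.

*Proof.*

1. Write $e_j=\mathbb E\hat e_{b,j}$. This is $\Pi_{R_j}e$, except in experiment $\mathrm e$, where it is $e$. Put $\mu_T=\mathbb E[\ell_T(Y)\mid X=\cdot\,]$. Independence of the blocks gives $\vartheta(c)=\int F_M\varphi_c$, where
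$$
\varphi_c=e(1-e)(\tau_{T_0}-c)+(e-e_0)(\mu_{T_0}-ce)+\sum_{j=1}^L(e_{j-1}-e_j)(\mu_{T_j}-ce).
$$

2. Replace $\tau_{T_0}$ by $\tau$, and each $\mu_{T_j}$ by $m_0+e\tau$. By Lemma 2, the error is at most a constant times
$$
T_0^{(1-p)/\rho}+\sum_{j=0}^LR_j^{-\alpha}T_j^{1-p}\le 2r+r\sum_{j=1}^L\pi_j\lesssim r .
$$
In experiment $\mathrm e$ only the first term occurs. After this replacement the sum telescopes, leaving
$$
w\,(\tau-c)+(e-e_L)m_0,\qquad w=e(1-e_L)\in[1/16,1].
$$

3. The term $(e-e_L)m_0$ vanishes in experiments $\mathrm m$ and $\mathrm e$. In experiment $\mathrm u$, the function $e-e_L$ integrates to zero on each cell of rank $R_L$. Hence
$$
\Big\|\int F_M(e-e_L)m_0\Big\|=\Big\|\int F_M(e-e_L)(m_0-\Pi_{R_L}m_0)\Big\|\le400R_L^{-S}\le400r .
$$
Thus $\|\vartheta(c)-\int F_Mw(\tau-c)\|\lesssim r$, which proves the null claim.

4. Replacing $\tau$ by $\Pi_M\tau$ costs at most $20M^{-\gamma}\le20r$. The function $\Pi_M\tau-c$ is constant on cells of rank $M$, and every cell average of $w$ is at least $1/16$. Therefore
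$$
\Big\|\int F_Mw(\Pi_M\tau-c)\Big\|\ge\frac{\|\Pi_M\tau-c\|_2}{16}\ge\frac{d(P)-20r}{16}.\qquad∎
$$

**Lemma 4** (Score covariance). Write $Z_b(c)=Z_{b,0}-cZ_{b,1}$. There is a deterministic $\Lambda$, with $\sqrt M\Lambda\lesssim\bar r^2$, such that $\operatorname{Var}(u^\top Z_{b,\iota})\le\Lambda\|u\|^2$ for all $P\in\mathcal M_k$, $u\in\mathbb R^M$ and $\iota\in\{0,1\}$.

*Proof.*

1. Put $f=u^\top F_M$, so that $\|f\|_2=\|u\|$. Let $y_j=\ell_{T_j}(Y)$ if $\iota=0$, and $y_j=A$ if $\iota=1$. In both cases $\mathbb E[y_j^2\mid X]\lesssim T_j^{2-p}$, and $\bar y_j=\mathbb E[y_j\mid X=\cdot\,]$ is bounded by a constant.

   Since $R_j\ge n$, we have $\mathbb E\hat e_{b,j}(x)^2\le1+R_j/s\lesssim R_j/n$. By Minkowski's inequality, the expected conditional variance given block $I_b'$ is at most $\Lambda\|u\|^2/2$, where
$$
\Lambda=\frac C{n^2}\Big(\sum_{j=0}^L\sqrt{R_jT_j^{2-p}}\Big)^2
$$
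and $C$ is a sufficiently large constant.

2. In experiment $\mathrm e$, the conditional mean given $I_b'$ is constant. Otherwise it is a constant minus
$$
\frac1s\sum_{i\in I_b'}A_i\Big\{\Pi_{R_0}(f\bar y_0)+\sum_{j=1}^L(\Pi_{R_j}-\Pi_{R_{j-1}})(f\bar y_j)\Big\}(X_i).
$$
Its variance is $O((L+1)^2\|u\|^2/n)$. Since each $R_jT_j^{2-p}$ is at least $n$, this is also at most $\Lambda\|u\|^2/2$.

3. We next show that $R_0T_0^{2-p}\lesssim n^2r^D$. In experiment $\mathrm e$ this is (3). Otherwise
$$R_0T_0^{2-p}=\max\{R_0r^{-\rho t},\Phi(R_0)\}.$$
Let $R'$ be the unrounded value of $R_0$. Note that $Rr^{-\rho t}\le\Phi(R)$ exactly when $R\le K_*$.
   - If $\alpha t<1$, then $\Phi(R')\le\Psi$, and either $R'=n$ or $R'\le K_*$.
   - If $\alpha t\ge1$, then $R'=N_*\ge K_*$, so the maximum at $R'$ is $N_*r^{-\rho t}=\max\{nr^{-\rho t},\Psi\}$.

   In both cases (3) gives the claim.

4. For $j\ge1$, we have $R_jT_j^{2-p}=\pi_j^{-t}\Phi(R_j)$. If $\alpha t<1$, these terms decay geometrically from $\Phi(R_L)\lesssim\Psi$. If $\alpha t>1$, they decay geometrically from $\Phi(R_0)\le\Psi$. In either case their square roots sum to $O(\sqrt\Psi)$.

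   If $\alpha t=1$, the sum is $L^{1+t/2}\sqrt\Psi$. At noncritical parameters, $\Psi/(n^2r^D)=n^{E/E_0-2}$ is a negative power of $n$, which absorbs the logarithm.

It follows that $\Lambda\lesssim r^D(\bar r/r)^2$. Since $\sqrt M\lesssim r^{2-D}$, the lemma follows. ∎

**Lemma 5** (Profiling). For every $P\in\mathcal M_k$, with probability at least $9/10$, simultaneously for $|c|\le1/2$,
$$
\big|W(c)-\|\vartheta(c)\|^2\big|\le\tfrac12\|\vartheta(c)\|^2+O(\bar r^2).
$$

*Proof.* Let $\mathcal E_{b,\iota}=Z_{b,\iota}-\mathbb EZ_{b,\iota}$. The vectors $\vartheta(c)$ lie in a fixed subspace of dimension at most two; let $\mathsf P$ be the orthogonal projection onto it. Lemma 4 and independence of the two scores give
$$
\mathbb E\|\mathsf P\mathcal E_{b,\iota}\|^2\le2\Lambda,\qquad \mathbb E\langle\mathcal E_{1,\iota},\mathcal E_{2,\iota'}\rangle^2\le M\Lambda^2 .
$$
Apply Markov's inequality to these eight variables and expand $W(c)$. With probability at least $9/10$, the left side is at most $C(\sqrt\Lambda\|\vartheta(c)\|+\sqrt M\Lambda)$ for all $|c|\le1/2$. Finally, $C\sqrt\Lambda\|\vartheta(c)\|\le\frac12\|\vartheta(c)\|^2+\frac12C^2\Lambda$. ∎

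## C Full-record lower bounds

### C.1 The tail ladder

The construction has $J\ge0$ *links*, which are components of the propensity, and $J'\ge1$ outcome *layers*. The ladder is *closed* if $J'=J+1$ and *open* if $J'=J$. Cells of rank $M$ are called coarse.

**Algorithm 2** (Ladder priors). The inputs are $J$, $J'$, an amplitude $0<\kappa\le1/726$, a power of two $U\ge4M$, and positive weights $\omega_1,\dots,\omega_{J'}$. The weights have sum at most one, and consecutive ratios lie in $[1/2,2]$.

1. *Scales.* Put $U_j=2^{J-j}U$, and
$$
a_j=\omega_jU_j^{-\alpha}/8\quad(j\le J),\qquad \mu_j=rU_j^\alpha/\omega_j\quad(j\le J').
$$
When $J=0$, take instead $\omega_1=1$ and $\mu_1=r^\rho$. Define the mass $\varepsilon_j$ and half-width $h_j$ of layer $j$ by $\varepsilon_jh_j=\mu_j$ and $\varepsilon_jh_j^p=\omega_j$. Then
$$
\varepsilon_j=\mu_j^{2+t}\omega_j^{-(1+t)},\qquad V_j:=\varepsilon_jh_j^2=\mu_j^{-t}\omega_j^{1+t}. \tag{4}
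$$

2. *Effect profile.* Let $\psi(u)=\sin(4\pi u)\mathbf 1\{1/4\le u\le3/4\}$ and $g(x)=\kappa r\,\psi(Mx-\lfloor Mx\rfloor)$. Fix a function $\theta:[0,1]\to[-1,1]$ that is constant on each coarse cell.

3. *Links.* The nodes of link $j$ are the points $l/U_j\in[0,1]$ that are not multiples of $1/M$. The node $\nu=(j,l)$ carries the function
$$
f_\nu(x)=\cos\{\pi(U_jx-l)/2\}\,\mathbf 1\{|U_jx-l|\le1\}.
$$
Independently over all nodes, draw $(\lambda_\nu,\eta_\nu)\in\{-1,1\}^2$ with probabilities $\{1+\theta(l/U_j)\lambda_\nu\eta_\nu\}/4$. Summing over the nodes of link $j$, put $\xi_j=\sum\lambda_\nu f_\nu$ and $\upsilon_j=\sum\eta_\nu f_\nu$.

4. *Propensity and layer means.* Set
$$
e=\frac12+\sum_{i=1}^Ja_i\xi_i,\qquad e_{>j}=\frac12+\sum_{i>j}a_i\xi_i,\qquad
w_j=-g\,e_{>j}\Big\{\theta+(1-e_{>j})\frac{\upsilon_j}{a_j}\Big\}\quad(1\le j\le J),
$$
and $w_0=w_{J+1}=0$. For arm $a\in\{0,1\}$ and layer $j\le J'$, put
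$$
y_{a,j}=w_j-w_{j-1}+a\,\theta g\,\mathbf 1\{j=1\}.
$$

5. *Records.* Draw $X$ uniformly and $A\sim\mathrm{Bernoulli}(e(X))$. Independently draw a label $G$, equal to $j$ with probability $\varepsilon_j$ and to $0$ otherwise. If $G=j\ge1$, draw $\zeta\in[-1,1]$ with density
$$\tfrac12\{1+3\zeta\,y_{A,j}(X)/\mu_j\}$$
and set $Y=h_j\zeta$. If $G=0$, draw $\zeta$ uniformly and set $Y=0$.

The null prior uses $\theta\equiv0$. The alternative prior gives $\theta$ independent fair signs on the coarse cells. In both cases the law is drawn once and then generates all $n$ records. Write $\mathbb P_0$ and $\mathbb P_1$ for the resulting mixtures.

Each $f_\nu$ is supported in one closed coarse cell. At most two nodes of a link are active, meaning nonzero, at any point. Because $U\ge4M$, the squares $f_\nu^2$ within a link sum to one wherever $g\ne0$.

Call the ladder *admissible*, with constant $C_2$, if
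$$
\sum_j\varepsilon_j\le1,\qquad \sum_jV_j^{-1}\le1,\qquad \mu_1\ge r^\rho,\qquad\text{and, if it is open, }\ \mu_JU^\beta\le C_2. \tag{5}
$$

**Lemma 6** (Model membership). Suppose the ladder is admissible and $\kappa$ is below a constant depending only on $C_2$. Then every law drawn from either prior belongs to $\mathcal M_k$. Null laws admit $Y(1)=Y(0)$, and alternative laws have $d(P)=\kappa r/2$. Closed ladders have $m_0\equiv0$. If $J=0$, then also $e\equiv1/2$.

*Proof.*

1. *Densities.* We have $|\xi_j|,|\upsilon_j|\le2$ and $\sum a_j\le1/8$. Hence $e$ and every $e_{>j}$ lie in $[1/4,3/4]$. Moreover,
$$|w_j|\le3\kappa r/a_j=24\kappa\mu_j,\qquad \mu_{j-1}\le4\mu_j,\qquad r\le\mu_1 .$$
It follows that
$$
3|y_{a,j}|/\mu_j\le363\kappa\le1/2. \tag{6}
$$
These bounds also hold when the signs are replaced by arbitrary points of $[-1,1]$.

2. *Means and moments.* Layer $j$ contributes exactly $y_{a,j}$ to the mean in arm $a$. Summing over layers gives $m_0=w_{J'}$ and $\tau=\theta g$. The conditional $p$-th moment is at most $\sum\omega_j\le1$. Since $\int_0^1\psi=0$ and $\int_0^1\psi^2=1/4$, alternative laws have $d(P)=\kappa r/2$.

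3. *Smoothness.* A function bounded by $b$ with Lipschitz constant $bR$ has $s'$-Hölder constant at most $2bR^{s'}$. Thus the $\alpha$-Hölder constant of $e$ is at most $4\sum a_jU_j^\alpha\le1/2$. The supremum norm and $\gamma$-Hölder constant of $\tau$ are $O(\kappa rM^\gamma)=O(\kappa)$.

   In an open ladder, $m_0=-g\{\theta/2+\upsilon_J/(4a_J)\}$. Its supremum norm is $O(\kappa\mu_J)$ and its Lipschitz constant is $O(\kappa\mu_JU)$. By (5), its supremum norm and $\beta$-Hölder constant are $O(\kappa C_2)$.

4. *Individual effects.* Give both potential outcomes the same label $G$, and use the quantile coupling within that layer. They then agree unless $G=1$, and they always agree when $\theta\equiv0$.

   In layer 1, the two distribution functions of $\zeta$ differ by at most $3|g|/(4\mu_1)$, and both densities are at least $1/4$ by (6). The quantiles therefore differ by at most $3|g|/\mu_1$, so
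$$
|Y(1)-Y(0)|\le\frac{3\kappa r}{\varepsilon_1}\,\mathbf 1\{G=1\}.
$$
By (4) and (5), $\varepsilon_1\ge\mu_1^{1/q}\ge r^{1/(1-1/k)}$. The conditional $L^k$ norm is thus at most $3\kappa r\varepsilon_1^{-(1-1/k)}\le3\kappa$. ∎

### C.2 Cancellation and the likelihood comparison

**Lemma 7** (Exact cancellation). Fix $x$, $\theta$ and $1\le j\le J$. Let $\mathbb E_{\le j}$ average over the signs of links $1,\dots,j$, with the other signs held fixed. Then, at $x$,
$$
\mathbb E_{\le j}[e\,y_{1,j}]=\mathbb E_{\le j}[(1-e)\,y_{0,j}]=0 .
$$

*Proof.* The claim is trivial if $g(x)=0$. Otherwise $\mathbb E\xi_j=\mathbb E\upsilon_j=0$ and $\mathbb E[\xi_j\upsilon_j]=\theta$. The links below $j$ are centred and independent of $w_j$. Therefore
$$
\mathbb E_{\le j}w_j=-\theta g\,e_{>j},\qquad
\mathbb E_{\le j}[e\,w_j]=-\theta g\,e_{>j}^2-\theta g\,e_{>j}(1-e_{>j})=-\theta g\,e_{>j}. \tag{7}
$$
For $j=1$, the claim follows from (7) and $\mathbb E_{\le1}[e\,\theta g]=\theta g\,e_{>1}$.

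For $j\ge2$, apply (7) at $j-1$ and then average over link $j$. Since $\mathbb E_{\le j}e_{>j-1}=e_{>j}$, both $w_{j-1}$ and $e\,w_{j-1}$ have the same $\mathbb E_{\le j}$-averages as $w_j$ and $e\,w_j$. The difference $y_{a,j}=w_j-w_{j-1}$ therefore cancels in both arms. ∎

A record in layer $j\le J$ is thus uninformative about $\theta$ unless another record lies within distance $2/U_j$. This leads to the information budget
$$
B=\sum_{j=1}^J\frac{n^2r^2}{U_jV_j}+\mathbf 1\{J'=J+1\}\,\frac{nr^2}{V_{J+1}} .
$$

**Lemma 8** (Full-record comparison). There are absolute constants $C_0\ge8$ and $C$ such that, for every admissible ladder with $U\ge C_0n$,
$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C\kappa^2\Big\{\big(B/\sqrt M\big)^{1/2}+B/\sqrt M\Big\}.
$$
In particular, the constants do not depend on $J$.

*Proof.* All constants in this proof are absolute.

1. *Components.* Reveal the variables $(G_i,\zeta_i)$, which can only increase total variation. Condition on $(X_i,G_i)_{i\le n}$, whose law is the same under both priors. Relative to the uniform law on $\{0,1\}\times[-1,1]$, the pair $(A_i,\zeta_i)$ has density
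$$
\mathcal L_i=2e^{A_i}(1-e)^{1-A_i}\big\{1+3\zeta_i\,y_{A_i,G_i}/\mu_{G_i}\big\}\in[1/4,\,9/4].
$$
Here all functions are evaluated at $X_i$, and the term containing $\zeta_i$ is absent if $G_i=0$.

   Within each coarse cell, sort the covariates and cut at every gap larger than $2/U$. Call the resulting groups components. No node is active in two components, so the components are independent given $\theta$. A component $\mathcal C$ has density
$$
\mathcal F_{\mathcal C}(\theta)=\mathbb E_\theta\prod_{i\in\mathcal C}\mathcal L_i\ge4^{-|\mathcal C|},
$$
where $\theta\in[-1,1]$ now denotes the value on its coarse cell and $\mathbb E_\theta$ averages over the signs.

2. *Removing isolated records.* Call record $i$ *exposed* if $G_i=J+1$, or if $1\le G_i\le J$ and another record of its component lies within $2/U_{G_i}$.

   Suppose $1\le G_i=j\le J$ and $i$ is not exposed. The nodes of links $1,\dots,j$ that are active at $X_i$ then enter no other factor. Averaging over them and applying Lemma 7 shows that deleting the term containing $\zeta_i$ leaves $\mathcal F_{\mathcal C}$ unchanged. Doing this successively gives
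$$\mathcal F_{\mathcal C}(\theta)=\mathbb E_\theta\Gamma,\qquad \Gamma=\prod_{i\in\mathcal C}\mathcal L_i',$$
where only exposed records retain their $\zeta$-terms.

3. *Derivatives in $\theta$.* Put $\delta_i=\kappa r/\mu_{G_i}$, with $\delta_i=0$ if $G_i=0$. Regard $\Gamma$ as a polynomial in $(\theta,\lambda,\eta)$ on the cube where all coordinates lie in $[-1,1]$. For a node $\nu$ of link $j$, define
$$
\mathsf A_\nu=a_j^{-1}\partial_{\lambda_\nu},\qquad \mathsf Y_\nu=a_j\,\partial_{\eta_\nu}.
$$
Also define $\mathsf A_0=\mathrm{id}$ and $\mathsf Y_0=\partial_\theta$.

   Differentiating the sign probabilities at node $\nu$ produces the operation $\frac14\sum_{\lambda_\nu,\eta_\nu}\lambda_\nu\eta_\nu\Gamma$. This equals the average of $\partial_{\lambda_\nu}\partial_{\eta_\nu}\Gamma=\mathsf A_\nu\mathsf Y_\nu\Gamma$ over $(\lambda_\nu,\eta_\nu)\in[-1,1]^2$. Each node's probabilities are affine in $\theta$. Hence, with indices ranging over the nodes and $0$,
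$$
|\mathcal F_{\mathcal C}'|\le\sum_\nu\sup|\mathsf A_\nu\mathsf Y_\nu\Gamma|,\qquad
|\mathcal F_{\mathcal C}''|\le\sum_{\nu,\nu'}\sup|\mathsf A_\nu\mathsf Y_\nu\mathsf A_{\nu'}\mathsf Y_{\nu'}\Gamma| .
$$

   For a node $\nu$, the quantities $\mathsf A_\nu e$ and $\mathsf A_\nu e_{>j}$ equal $f_\nu(X_i)$ or zero. Also $\mathsf Y_0w_j=-g\,e_{>j}$, and $\mathsf Y_\nu w_j=-g\,e_{>j}(1-e_{>j})f_\nu$ when $\nu$ belongs to link $j$. For other nodes, $\mathsf Y_\nu w_j=0$. Together with the bounds leading to (6), this gives three facts about each factor $\mathcal L_i'$.
   - Applying at most two operators $\mathsf A$ gives a quantity of size $O(1)$.
   - Applying one $\mathsf Y_\nu$ in addition gives $O(\delta_i)$. The result is zero unless $i$ is exposed, and it is nonzero for at most five indices $\nu$.
   - Applying two operators $\mathsf Y$ gives zero, because the factor is affine in $(\theta,\eta)$.

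   Let $\mathcal X$ be the set of exposed records in $\mathcal C$. The product rule yields
$$
|\mathcal F_{\mathcal C}'|\le C^{|\mathcal C|}\sum_{i\in\mathcal X}\delta_i,\qquad
|\mathcal F_{\mathcal C}''|\le C^{|\mathcal C|}\sum_{i\ne i'\in\mathcal X}\delta_i\delta_{i'} .
$$

4. *Odd and even parts.* Put $\bar{\mathcal F}=\{\mathcal F(1)+\mathcal F(-1)\}/2$ for each component, and define
$$
o_{\mathcal C}=\int\frac{\{\mathcal F_{\mathcal C}(1)-\mathcal F_{\mathcal C}(-1)\}^2}{4\bar{\mathcal F}_{\mathcal C}},\qquad
z_{\mathcal C}=\int\frac{\{\bar{\mathcal F}_{\mathcal C}-\mathcal F_{\mathcal C}(0)\}^2}{\mathcal F_{\mathcal C}(0)} .
$$
Taylor's formula, step 3 and Cauchy–Schwarz give a constant $C_1\ge2$ such that
$$
o_{\mathcal C}\le C_1^{|\mathcal C|}\sum_{i\in\mathcal X}\delta_i^2,\qquad
z_{\mathcal C}\le C_1^{|\mathcal C|}\sum_{i\in\mathcal X}\ \sum_{i'\in\mathcal C\setminus\{i\}}\delta_i^2\delta_{i'}^2. \tag{8}
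$$

   Let $\mathbb Q$ have conditional density $\prod_{\mathcal C}\bar{\mathcal F}_{\mathcal C}$. Conditionally on $(X_i,G_i)_{i\le n}$,
$$
1+\chi^2(\mathbb Q\|\mathbb P_0)=\prod_{\mathcal C}(1+z_{\mathcal C}),\qquad
1+\chi^2(\mathbb P_1\|\mathbb Q)=\prod_{m=1}^M\frac12\Big\{\prod_{\mathcal C\subset m}(1+o_{\mathcal C})+\prod_{\mathcal C\subset m}(1-o_{\mathcal C})\Big\},
$$
where $\mathcal C\subset m$ means that $\mathcal C$ lies in coarse cell $m$. The second identity follows by squaring the mixture with two independent copies of the coarse signs.

   The $m$-th factor is the sum of $\prod o_{\mathcal C}$ over sets of components of even cardinality. Every such set can be split into pairs, so the factor is at most $\prod_{\{\mathcal C,\mathcal C'\}}(1+o_{\mathcal C}o_{\mathcal C'})$.

   A bound $1+\chi^2\le\exp(y)$ implies $\mathrm{TV}\le\sqrt y$. The triangle inequality and Jensen's inequality now give
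$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\Big(\mathbb E\sum_{\mathcal C}z_{\mathcal C}\Big)^{1/2}+\Big(\mathbb E\sum_m\ \sum_{\mathcal C\ne\mathcal C'\subset m}o_{\mathcal C}o_{\mathcal C'}\Big)^{1/2}. \tag{9}
$$

5. *Counting.* A *chain* of length $s$ in cell $m$ is an ordered tuple of distinct records in that cell whose covariates increase with gaps at most $2/U$. Almost surely, every component is a chain. For any chain, define exposure using only its own records, and let $\bar o$ be the right side of the first bound in (8).

   A given tuple is a chain in cell $m$ with probability at most $M^{-1}(2/U)^{s-1}$. If a specified position must also have an adjacent gap at most $2/U_j$, then $s\ge2$ and the probability is at most $4M^{-1}U_j^{-1}(2/U)^{s-2}$. The labels are independent of the covariates, and
$$\mathbb E[\delta_i^2\,\mathbf 1\{G_i=j\}]=\varepsilon_j\kappa^2r^2/\mu_j^2=\kappa^2r^2/V_j .$$
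There are at most $n^s$ tuples and $s$ positions. Take $C_0=4C_1$, so that $2C_1n/U\le1/2$. Then
$$
\mathbb E\sum_{\text{chains in }m}\bar o\ \le\ \frac{\kappa^2r^2}M\Big\{\sum_{j\le J}\frac{4n^2}{U_jV_j}\sum_{s\ge2}sC_1^s\Big(\frac{2n}U\Big)^{s-2}+\frac n{V_{J+1}}\sum_{s\ge1}sC_1^s\Big(\frac{2n}U\Big)^{s-1}\Big\}\ \le\ \frac{C\kappa^2B}M .
$$
The second term in braces is omitted for an open ladder.

   Distinct components are disjoint chains, and disjoint tuples of records are independent. The second expectation in (9) is therefore at most $M(C\kappa^2B/M)^2$.

   For $z_{\mathcal C}$, the same count has an additional factor of at most $s\,\mathbb E\delta_{i'}^2\le s\kappa^2r^2$, by (5). The first expectation in (9) is thus at most $C\kappa^4Br^2$. Finally, $r^2\le(2/M)^{2\gamma}\le4M^{-1/2}$, because $1/4\le\gamma\le1$. Substitution in (9) proves the lemma. ∎

### C.3 Selected ladders

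**Lemma 9** (Choice of ladder). In each experiment and for all sufficiently large $n$, there is an admissible ladder with $U\ge C_0n$ and $C_2\lesssim1$. It is closed in experiment $\mathrm m$, and it has $J=0$ in experiment $\mathrm e$. Its budget satisfies $B\lesssim\sqrt M$, unless the parameters are critical and $\star\ne\mathrm e$. In that case $B\lesssim(\log n)^{2+2t}\sqrt M$.

*Proof.* The condition $U\ge C_0n$ implies $U\ge4M$, by Lemma 1. We also use $r^{2-D}\le\sqrt M$.

1. *The oracle regime.* Suppose $nr^{-\rho t}=n^2r^D$. Take $J=0$ and $U=\lceil C_0n\rceil_2$. Then $\varepsilon_1=r^{\rho/q}$ and $V_1=r^{-\rho t}$, so (5) holds and $B=nr^{2+\rho t}=r^{2-D}$. This case covers experiment $\mathrm e$. It also covers all noncritical parameters with $\alpha t=1$.

2. *The confounded regimes.* Otherwise $\Psi=n^2r^D$, by (3). Take
$$
U=\lceil C_0N\rceil_2\ \text{ if }\alpha t<1,\qquad U=\lceil C_0n\rceil_2\ \text{ if }\alpha t\ge1 .
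$$
Let $J\ge1$ be the least integer with $U_1=2^{J-1}U\ge K_*$. Make the ladder open if $\alpha t<1$ and $K>n$, and closed otherwise. Closed ladders then have $U\asymp n$. The ladder is always closed in experiment $\mathrm m$, where $K=1$.

   For $\alpha t\ne1$, choose
$$
\omega_j=c_1\,2^{-\eta_1|j-j_*|},\qquad j_*=\begin{cases}J,&\alpha t<1,\\1,&\alpha t>1.\end{cases}
$$
Here $\eta_1\in(0,1)$ is a small constant and $c_1^{-1}=\sum_{i\in\mathbb Z}2^{-\eta_1|i|}$. For $\alpha t=1$, choose $\omega_j=1/(J+1)$.

3. *Admissibility.* We have $U_1\lesssim\max\{U,K_*\}$. Lemma 1 therefore gives
$$rU_j^\alpha\lesssim r^{\min\{\rho,\beta/S\}}\qquad\text{for all }j .$$
In particular $2^J\lesssim n^{1/\alpha}$, so $J\lesssim\log n$ and $\omega_j\gtrsim n^{-\eta_1/\alpha}$. By (4),
$$
\varepsilon_j=(rU_j^\alpha)^{2+t}\omega_j^{-(3+2t)},\qquad V_j^{-1}=(rU_j^\alpha)^t\,\omega_j^{-(1+2t)} .
$$
Since $t>0$, both sums in (5) tend to zero if $\eta_1$ is small enough. Next, $\mu_1\ge rK_*^\alpha=r^\rho$. For an open ladder, $U\asymp K$ and $\omega_J=c_1$, so $\mu_JU^\beta=rU^S/c_1\lesssim1$.

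4. *The budget.* We have $U_jV_j=\Phi(U_j)\,\omega_j^{1+2t}$. In a closed ladder, $U_{J+1}\asymp n$. Hence
$$
B\lesssim n^2r^2\sum_{j\le J'}\frac{\omega_j^{-(1+2t)}}{\Phi(U_j)} .
$$
If $\alpha t<1$, then $U_J\asymp N$. If $\alpha t>1$, then $U_1\asymp K_*$, because $K_*\ge n$ by Lemma 1. In both cases
$$\Phi(U_j)\asymp\Psi\,2^{|1-\alpha t|\,|j-j_*|}.$$
Requiring also $\eta_1(1+2t)<|1-\alpha t|$ makes the sum geometric, and $B\lesssim n^2r^2/\Psi=r^{2-D}$. If $\alpha t=1$, then $\Phi\equiv\Psi$, and $B\lesssim(J+1)^{2+2t}r^{2-D}$. ∎

## D Proofs of the main results

**Proof of Proposition 1.** Work on the event of Lemma 5. If $\tau\equiv c_0$, then $|c_0|\le1/2$, and Lemma 3 gives
$$W(c_0)\le\tfrac32\|\vartheta(c_0)\|^2+O(\bar r^2)\lesssim\bar r^2 .$$
Choose $C_{\rm cut}$ larger than the implied constant. The test then accepts on this event.

If $d(P)\ge C\bar r$ with $C$ large, Lemma 3 gives $\|\vartheta(c)\|\ge C\bar r/32$ for all $|c|\le1/2$. Hence $\min_cW(c)\ge\frac12(C\bar r/32)^2-O(\bar r^2)$. This exceeds the cutoff when $C$ is sufficiently large. ∎

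**Proof of Theorems 1 and 2.** The upper bounds are Proposition 1.

For the lower bounds, take the ladder of Lemma 9 for the experiment in question. Let $\kappa$ be a small constant, multiplied by $(\log n)^{-(1+t)}$ if the parameters are critical and $\star\ne\mathrm e$. Lemma 8 then gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)<1/2$.

By Lemma 6, all laws in both priors belong to $\mathcal M_k$. The null laws admit $Y(1)=Y(0)$, and the alternative laws have $d(P)=\kappa r/2$. Any supplied function is the same for all these laws: it is $m_0\equiv0$ in experiment $\mathrm m$ and $e\equiv1/2$ in experiment $\mathrm e$.

A test of size at most $1/10$ therefore rejects with probability less than $3/5$ under $\mathbb P_1$. Some alternative law then has type-II error above $2/5$. Thus $r_n^\star\ge\kappa r/2$. ∎

**Proof of Corollary 1.** We have $E_{\rm or}\ge E_0$, with equality exactly when $k=p$. If $\alpha t\le1$, then $E_{\rm tc}>E_0$. If $\alpha t\ge1$, then $(1-\rho)/\alpha\le(1-\rho)t$ and $(1+\beta t)/S\le t$, so both $E_{\rm tc}$ and $E_4$ are at least $2E_0$.

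For $k=p$, these inequalities give $E^{\rm u}=\min\{E_0,E_4\}$, and the parameters are not critical. If $E_4\le E_0$, they force $\alpha t<1$ and $E^{\rm u}=E_4$. This proves part 1.

Under the hypotheses of part 2, every exponent in the minimum defining $E^{\rm u}$ exceeds $E_0$.

For part 3, we have $\rho=q\to0$ and $\rho t=(2-p)/p\to1$, while $t\to\infty$. Substitute these limits in the branch $\alpha t\ge1$ of (1). ∎

**Proof of Corollary 2.** For $\alpha t\le1$, the inequality $E_{\rm tc}\ge E_{\rm or}$ reads $(1+\alpha t)(D+\rho t)\ge D+t$. For $\alpha t\ge1$, it reads $D+\rho t\ge(1-\rho)/\alpha$. Each is equivalent to $\alpha(D+\rho t)\ge1-\rho$, that is, to $\alpha\ge\alpha_*$. Both parts now follow from Definition 2 and Theorem 2. ∎

## References

[FM] Source manuscript on minimax separation rates for testing conditional mean treatment-effect homogeneity under finite conditional outcome moments.

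[SI] When shared inputs prevent heavy tails from slowing model selection: a minimax separation. arXiv:2612.30107, 2026.

S. Athey, P. J. Bickel, A. Chen, G. W. Imbens, and M. Pollmann. Semiparametric estimation of treatment effects in randomised experiments. *Journal of the Royal Statistical Society, Series B*, 85, 2023.

D. Caughey, A. Dafoe, X. Li, and L. Miratrix. Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. *Journal of the Royal Statistical Society, Series B*, 85, 2023.

C. Cheng, C. Hu, and Y. Huang. Separate versus pooled winsorization in difference-in-differences: bias, efficiency, and finite-sample guarantees. arXiv:2606.15097, 2026.

R. K. Crump, V. J. Hotz, G. W. Imbens, and O. A. Mitnik. Nonparametric tests for treatment effect heterogeneity. *Review of Economics and Statistics*, 90, 2008.

Yu. I. Ingster and T. Sapatinas. Minimax goodness-of-fit testing in multivariate nonparametric regression. *Mathematical Methods of Statistics*, 18, 2009.

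E. H. Kennedy, S. Balakrishnan, J. M. Robins, and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52, 2024.

S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.
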